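# How long does the order flow remember the efficient price? Recovery thresholds in the Brownian Cox model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Brownian Cox model, orders arrive with intensity $\mu h(\{P_t\})$, where $P$ is a Brownian efficient price with volatility $\sigma$ and $\{P_t\}$ is its fractional part. We ask when the initial tick and the arrival times on $[0,T]$ determine $P_T$ itself, as $T\to\infty$. If $h$ is increasing, with derivative between known positive bounds, the intensity jumps at every tick. The critical value of $\mu$ is then of order $(\log T)^2$, and $h$ need not be known. Removing the jump changes the exponent. For a known, positive, Lipschitz periodic $h$ with one smooth rise and one smooth fall, whose slopes differ at almost every level, there is a sharp threshold at $\mu=\sigma^2(\log T/\kappa)^4$, and we give $\kappa$ explicitly. Above the threshold, $P_T$ can be estimated consistently. Below it, the error of every estimator diverges.

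## 1 Introduction

### 1.1 Is the price contained in the order flow?

Delattre, Robert and Rosenbaum [3] model the efficient price $P_t$ of a large tick asset as a Brownian motion. Limit orders reach the best bid with intensity $\mu h(Y_t)$, where $Y_t$ is the fractional part of $P_t$ and $h$ is an increasing response function. From the arrival times on $[0,T]$, they estimate $h$ and $Y_t$ at rate $\sqrt T$, provided $\mu$ grows faster than $T^{5/2+\varepsilon}$. The integer part of $P_t$ is read off the price at which an order is posted. Observed quotes also anchor the efficient price in the related models of [4, 12].

We ask whether this anchor is needed. Without it, one has to count the ticks crossed by the price. A miscount is never corrected, because the flow looks the same one tick higher. The horizon over which the count can be kept right measures how much of the price is contained in the timing of the orders.

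For the response functions of [3], we show that the logarithm of this horizon is of order $\sqrt\mu$. The jump of the intensity at each tick is essential here. For the continuous response functions described in the abstract, the logarithm of the horizon is equivalent to $\kappa(\mu/\sigma^2)^{1/4}$. Thus replacing the jump by a steep fall, of any fixed width, changes the order of the answer.

### 1.2 Ideas for the estimation strategy

The following heuristic explains the two exponents. A miscount occurs when two paths with the same endpoints modulo one, but different increments, explain the flow equally well. If they separate by one tick in time $t$, the Brownian cost on the logarithmic scale is of order $1/t$.

When the intensity jumps at each tick, the flow distinguishes the two paths at rate $\mu$. The total cost $1/t+\mu t$ has a minimum of order $\sqrt\mu$. When $h$ is continuous, the paths can leave a minimum of $h$ in opposite directions and climb to the maximum while keeping equal intensities. They then differ only in the volatility of the intensity, which is detected at rate $\sqrt\mu$. The cost $1/t+\sqrt\mu\,t$ has a minimum of order $\mu^{1/4}$.

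In phase tracking, miscounts are called cycle slips. They are studied for small white noise, through noise energy functionals, in [5, 6]. Pardoux and Zeitouni [9] prove a large deviation principle for the filter when the observation function is one-to-one. Its speed corresponds to $\sqrt\mu$ here.

The closest work is that of Fleming and Pardoux [7] on piecewise monotone observation functions in small white noise. The idea of recognizing a branch from its slope is theirs. To our knowledge, the optimal error exponent of this decision along a passage between extrema has not been determined before, nor has the resulting threshold. We also use the scaling of volatility estimation under noise [8], the local spectral statistics of Reiß [11], and Chernoff's tilting method [2].

### 1.3 Organization of the paper

Section 2 gives the model and the assumptions, and Section 3 builds the estimators. The thresholds are stated in Section 4 and illustrated in Section 5. Section 6 concludes, and Section 7 contains the proofs.

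## 2 The model

### 2.1 Description of the model

Let $P_t=P_0+\sigma W_t$, where $W$ is a Brownian motion and $P_0$ is independent of $W$ and uniform on $[p_0,p_0+1)$. The integer $p_0$ is known. Put $Y_t=\{P_t\}=P_t-\lfloor P_t\rfloor$. Given $P$, the counting process $N$ is Poisson with intensity $\mu h(Y_t)$. We observe only $(N_t)_{t\le T}$. We let $T\to\infty$, with $\mu=\mu_T$ and with $h$ and $\sigma$ fixed. The function $h$ is nonnegative, satisfies $\int_0^1h=1$, and is extended periodically.

An estimator $\hat P_T$ is *consistent* if $\hat P_T-P_T\to0$ in probability. We say that *the price is lost* if $|\hat P_T-P_T|\to\infty$ in probability for every sequence of estimators, even randomized ones that use $h$, $\sigma$ and $\mu_T$.

We work under one of two assumptions. The first is that of [3].

**Assumption H1: Increasing response function.** The function $h$ is $\mathcal C^1$ on $[0,1)$, with $0<c_1\le h'\le c_2$. We write $J=h(1^-)-h(0)$.

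**Assumption H1′: Continuous response function.** The periodic function $h$ is positive and Lipschitz. For some $y_*\in[0,1)$ and $y^*\in(y_*,y_*+1)$, it is $\mathcal C^1$ with $h'>0$ on the *rising arc* $(y_*,y^*)$, and $\mathcal C^1$ with $h'<0$ on the *falling arc* $(y^*-1,y_*)$. Put
$$\phi=2\sqrt h,\qquad z_*=\phi(y_*),\qquad z^*=\phi(y^*).$$
Let $g_+$ and $g_-$ be the inverses of $\phi$ on the closures of these two arcs. The slopes
$$a(z)=\phi'(g_+(z)),\qquad b(z)=-\phi'(g_-(z))$$
satisfy $a(z)\ne b(z)$ for almost every $z\in(z_*,z^*)$.

Some asymmetry is needed: if $a\equiv b$, the price reflected about $y_*$ generates the same flow.

### 2.2 The constant $\kappa$

Under H1′, define for $s\in[0,1]$ the following functions of $z$:
$$\gamma_s=\sqrt{(1-s)a^2+sb^2},\qquad m_s=\frac{s}{a^2}+\frac{1-s}{b^2}=\frac{\gamma_s^2}{a^2b^2},$$
$$V_s=\frac{\gamma_s-(1-s)a-sb}{2},\qquad \theta_s=\sqrt{2m_sV_s}.$$
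We set
$$\kappa=\max_{0\le s\le1}\int_{z_*}^{z^*}\theta_s(z)\,dz=\max_{0\le s\le 1}\int_{z_*}^{z^*}\frac{\gamma_s}{ab}\sqrt{\gamma_s-(1-s)a-sb}\;dz. \tag{1}$$
We have $\theta_s\le\|\phi'\|_\infty^{1/2}(1/a+1/b)$ and $\int(1/a+1/b)\,dz=1$. So the integral in (1) is finite and continuous in $s$. It vanishes at $s=0,1$ and is positive in between. Hence $0<\kappa<\infty$, and the maximum is attained in $(0,1)$.

## 3 Estimating the integer part of the price

### 3.1 Counting ticks

If $Y$ avoids a point $w\in[0,1)$ during a time interval, then $\lfloor P_t\rfloor-\mathbb I_{\{Y_t<w\}}$ is constant on that interval. Therefore, if $0=t_0\le\dots\le t_K=T$ and $Y$ avoids $w_k$ on $[t_k,t_{k+1}]$,
$$P_T=p_0+\sum_{k=0}^{K-1}\Big(\mathbb I_{\{Y_{t_{k+1}}<w_k\}}-\mathbb I_{\{Y_{t_k}<w_k\}}\Big)+Y_T. \tag{2}$$
Both of our estimators are empirical versions of (2).

### 3.2 Increasing response function

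Set $\eta=10^{-5}c_1$, $\hat\mu=N_T/T$, and $\ell_i=1+(i-2)c_1/4$ for $i=1,2,3$. For a constant $A$, let $M=\lceil A\log T\rceil$. Cut $[0,T]$ into $k_T=\lceil TM\rceil$ equal *windows*, and cut each window into $M$ equal *slots*. The *value* of a window or slot is its number of orders divided by $\hat\mu$ times its length. Let $\hat H_j$ be the value of window $j$.

A slot *votes for* $i$ if its value is within $2\eta$ of $\ell_i$. A window *signals* $i$ if more than half of its slots vote for $i$. We use votes rather than $\hat H_j$ because a price hovering at an integer can produce any average intensity between $h(0)$ and $h(1^-)$.

Let $t_1<\dots<t_{K-1}$ be the starting times of the signalling windows, with signals $i_1,\dots,i_{K-1}$. Put $t_0=0$ and $t_K=T$. Let $j_k$ be the smallest element of $\{1,2,3\}$ that differs from $i_k$ and $i_{k+1}$, whenever these are defined. Set $H_0=\hat H_1$, $H_K=\hat H_{k_T}$, and $H_k=\ell_{i_k}$ for $0<k<K$. The estimator is
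$$\hat P_T=p_0+\sum_{k=0}^{K-1}\Big(\mathbb I_{\{H_{k+1}<\ell_{j_k}\}}-\mathbb I_{\{H_k<\ell_{j_k}\}}\Big)+\frac1{k_T}\sum_{j=1}^{k_T}\mathbb I_{\{\hat H_j\le\hat H_{k_T}\}}. \tag{3}$$
The last term is the rank estimator of $Y_T$ from [3].

### 3.3 Continuous response function

Here $h$, $\sigma$ and $\mu$ are known. A time change, which replaces $(\mu,T)$ by $(\mu/\sigma^2,\sigma^2T)$, reduces the problem to $\sigma=1$. We then put
$$n=\mu^{1/4},\qquad \delta=1/n.$$
Cut time into *cells* of length $\delta^2$. We may assume that $T$ is a multiple of $\delta^2$, since rounding changes $P_T$ by $o_{\mathbb P}(1)$. In a cell containing $\nu$ orders, we estimate $\phi(P)$ by $\hat Z=2\delta\sqrt\nu$. A *block* consists of $L$ consecutive cells. If a block starts at time $t$ and contains orders at times $t+\delta^2u_1,\dots,t+\delta^2u_\nu$, we set
$$\xi_k=\sqrt{2/\nu}\,\sum_{i=1}^\nu\cos(\pi ku_i/L),\qquad \xi=(\xi_k)_{1\le k\le L^2},$$
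with $\xi=0$ if $\nu=0$.

The procedure uses disjoint closed intervals $I_1,\dots,I_R\subset(z_*,z^*)$, integers $L_i$, and truncated Gaussian log-likelihood ratios $\psi_i$. These are chosen in Section 7.4. Fix $\underline z<\bar z$ in $(z_*,z^*)$, both different from $\phi(0)$, such that every $I_i$ lies in $(\underline z,\bar z)$.

*Passages.* A cell is *low* if $\hat Z\le\underline z$ and *high* if $\hat Z\ge\bar z$. A *passage* is a run of cells that are neither low nor high, with a low cell at one end and a high cell at the other, just outside the run. For each $i$, take within the passage the first run of cells with $\hat Z\in I_i$ that leads from one side of $I_i$ to the other. Cut this run into blocks of $L_i$ cells, discarding the remainder. Let $\Psi$ be the sum of $\psi_i(\xi)$ over these blocks and over $i$. We assign the passage to the rising arc if $\Psi\ge0$, and to the falling arc otherwise.

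*Endpoints.* Let $\chi(\alpha)=\mathbb E[\min(1,(1+\alpha^2/\pi^2)G^2)]$, with $G$ standard normal. Average $\min(1,\xi_1^2)$ over the last $\lceil n\rceil$ cells, each viewed as a block with $L=1$. Let $z$ be the value of $\hat Z$ in the last cell. Set $\hat Y_T=\{g_+(z)\}$ if the average is closer to $\chi(a(z))$ than to $\chi(b(z))$, and $\hat Y_T=\{g_-(z)\}$ otherwise. Define $\hat Y_0$ in the same way from the first cells.

*Reconstruction.* Let $t_1,\dots,t_{K-1}$ be the endpoints of the passages. At each of them, estimate $Y$ by $\{g_\pm(\underline z)\}$ or $\{g_\pm(\bar z)\}$, according to the assigned arc and to whether this is the low or the high end. Take $w_k=y_*$ if $[t_k,t_{k+1}]$ contains no low cell, and $w_k=\{y^*\}$ otherwise. Substituting all these estimates in (2) defines $\hat P_T$.

In either procedure, we set $\hat P_T=p_0$ if some step is undefined.

## 4 Limit theorems for the efficient price

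We start with the response functions of [3].

**Theorem 1.** *Assume H1.*

*(i) Let $\bar\sigma\ge\sigma$. There are constants $A$ and $C_0$, depending only on $c_1,c_2,\bar\sigma$, such that the estimator (3) is consistent whenever $\mu_T\ge C_0(\log T)^2$.*

*(ii) If $\limsup\mu_T/(\log T)^2<2\sigma^2/J$, the price is lost.*

The estimator (3) uses neither $h$ nor $\mu_T$. The next proposition shows that this performance is impossible for a broad class of continuous response functions.

**Proposition 1.** *Suppose the periodic function $h$ is positive and Lipschitz, and that each period splits into finitely many intervals on which $h$ is strictly monotone. Then there is $c>0$ such that the price is lost whenever $\mu_T\le c(\log T)^4$.*

Our main result locates the transition exactly under H1′.

**Theorem 2.** *Assume H1′, and let $\kappa$ be given by (1).*

*(i) If $\liminf\mu_T/(\log T)^4>\sigma^2/\kappa^4$, the procedure of Section 3.3 can be tuned, using $h$, $\sigma$ and $\mu_T$, so that it is consistent.*

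*(ii) If $\limsup\mu_T/(\log T)^4<\sigma^2/\kappa^4$, the price is lost.*

## 5 One explicit illustration

Suppose $\phi$ rises linearly by $D$ over a length $1-r$ and falls back linearly over a length $r<1/2$. Then $a=D/(1-r)$ and $b=D/r$. The identity
$$\gamma_s-(1-s)a-sb=\frac{(\gamma_s-a)(b-\gamma_s)}{a+b}$$
reduces (1) to maximizing a quartic in $x=\gamma_s/(a+b)$. We obtain
$$\kappa=x\sqrt{\frac{D(x-r)(1-r-x)}{r(1-r)}},\qquad x=\frac{3+\sqrt{9-32r(1-r)}}{8}.$$
The constant tends to zero as $r\to1/2$, which is the symmetric case. As $r\to0$, the fall approaches a jump and $\kappa\sim\frac{3\sqrt3}{16}\sqrt{D/r}$. Formally, the threshold of Theorem 2 meets the order $(\log T)^2$ of Theorem 1 when $r$ is of order $1/\log T$.

## 6 Conclusion

Under either assumption, arrival times alone determine the efficient price once the intensity exceeds a power of $\log T$. The power is two when the intensity jumps at each tick and four when it is continuous.

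Two points remain open. We have not proved that the constant of Theorem 2 can be attained with $h$ unknown. Under H1, we have found the order of the threshold but not its constant. Because a price can linger at an integer and imitate intermediate intensities, we expect that constant to involve a free energy of the kind studied for copolymers at an interface [1].

## 7 Proofs

The letters $c$ and $C$ denote positive constants whose values may change. We write $\mathcal F_t$ for the history of $(P,N)$ and $p_\tau$ for the $\mathcal N(0,\tau)$ density. From Section 7.2 on, we take $\sigma=1$, by the time change of Section 3.3.

### 7.1 Proof of Theorem 1 (i)

H1 gives $h(0)\le1-c_1/2$ and $1+c_1/2\le h(1^-)\le1+c_2$. So each $\ell_i$ is at distance at least $c_1/4$ from $h(0)$ and $h(1^-)$. The point $x_i=h^{-1}(\ell_i)$ is at distance at least $c_1/(4c_2)$ from $0$ and $1$. The process $Y$ is stationary with spectral gap $2\pi^2\sigma^2$, so $\hat\mu/\mu\to1$ in probability. Windows have length $\tau\in[1/(2M),1/M]$, and slots have length $\Delta=\tau/M$.

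*Bad slots.* Let $\bar h$ be the average of $h(Y)$ over a slot. Call the slot *noisy* if its count, divided by $\mu\Delta$, differs from $\bar h$ by more than $\eta/2$. Given $P$, this has probability at most $4(1+c_2)/(\eta^2\mu\Delta)$. This is at most $1/10$ when $C_0$ is large in terms of $A,c_1,c_2$. With probability tending to one, $\hat\mu/\mu$ is so close to one that every slot that is not noisy has value within $\eta$ of its $\bar h$.

Let $k$ be the integer nearest to the price at the start of the window, and let $O$ be the fraction of the slot during which $P<k$. Call the slot *ambiguous* if $|h(0)+JO-\ell_i|\le4\eta$ for some $i$. For each $i$, this confines $O$ to an interval of length $l=8\eta/J$, at distance at least $u=c_1/(8J)$ from $0$ and $1$.

Suppose the price starts the slot at or above $k$. Then $O=UO'$, where $U$ is the fraction of the slot left after hitting $k$, possibly zero, and $O'$ is an independent arcsine variable. The arcsine law gives mass at most $\sqrt{l'}$ to any interval of length $l'$. Since $O\ge u$ forces $U\ge u$, the probability of our interval is at most $\sqrt{l/u}$. If the price starts below $k$, the same argument applies to $1-O$. So, given the past, a slot is ambiguous with probability at most $3\sqrt{64\eta/c_1}<1/10$.

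*Good windows.* Call a window *good* if $P$ oscillates in it by at most $\eta/c_2$, and fewer than half of its slots are noisy or ambiguous. By the reflection principle and the Azuma–Hoeffding inequality, a window fails to be good with probability at most
$$2\exp\big(-\eta^2M/(8c_2^2\bar\sigma^2)\big)+e^{-M/6}.$$
For $A$ large, all $k_T\le2TM$ windows are therefore good with probability tending to one. On these events, two facts hold.

(a) *If $Y$ visits $x_i$ in a window, the window signals $i$.* Indeed, $|h(Y)-\ell_i|\le\eta$ throughout the window, so every slot that is not noisy votes for $i$.

(b) *If a window signals $i$, then $|h(Y)-\ell_i|\le4\eta$ throughout it.* Indeed, some slot votes for $i$ and is neither noisy nor ambiguous. For this slot, $|\bar h-\ell_i|\le3\eta$. If $P$ visited an integer in the window, we would have $|\bar h-h(0)-JO|\le\eta$, and the slot would be ambiguous. So $P$ visits no integer, and $h(Y)$ oscillates by at most $\eta$.

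A window signals at most one index. By (a), $Y$ avoids $x_{j_k}$ on $[t_k,t_{k+1}]$, so (2) holds with $w_k=x_{j_k}$. By (b), the indicators in (2) and (3) agree at $t_1,\dots,t_{K-1}$.

*Endpoints.* Let $H'_j=\hat H_j\hat\mu/\mu$. The quantity $\mathbb E|H'_j-h(Y_{j\tau})|$ does not depend on $j$. It tends to zero because $\tau\to0$ and $\mu\tau\to\infty$. Thus $H_0-h(Y_0)$ and $H_K-h(Y_T)$ tend to zero in probability. As $Y_0$ and $Y_T$ are uniform, the remaining indicators in (2) and (3) agree with probability tending to one.

Finally, the empirical distribution function of the $Y_{j\tau}$ has variance $O(1/T)$ at each point. By monotonicity, it converges uniformly in probability to the identity on $[0,1]$. For each $\varepsilon>0$, the proportion of indices with $|H'_j-h(Y_{j\tau})|>\varepsilon$ tends to zero in probability. The $H'_j$ and the $\hat H_j$ have the same ranks, and $h'\ge c_1$. Hence the last term of (3) equals $Y_T+o_{\mathbb P}(1)$. $\square$

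### 7.2 An auxiliary result and proof of Theorem 1 (ii)

A flow can be thinned, so losing the price at one intensity implies losing it at all smaller ones. In the lower bounds we may therefore take $\mu_T$ equal to a constant times the relevant power of $\log T$.

Let $q(\tau)$ be the smallest probability of error when guessing $P_\tau-P_0$ from $Y_0$, $Y_\tau$ and $(N_t)_{t\le\tau}$.

**Lemma 1.** *If $\tau=\tau_T\le1$ and $Tq(\tau)\to\infty$, the price is lost.*

*Proof.* Consider the intervals $(2k+1,2k+1+\tau)$, for $0\le k<\lfloor T/2\rfloor$. Let $\mathcal G$ be generated by $N$ and by the path of $Y$ outside these intervals. Let $D_k$ be the increment of $P$ over the $k$th interval.

Then $P_T-\sum_kD_k$ is $\mathcal G$-measurable. Given $\mathcal G$, the $D_k$ are independent, and each is supported on a translate of $\mathbb Z$. Write $1-\rho_k$ for the largest conditional atom of $D_k$. The Kolmogorov–Rogozin inequality [10, Chapter III] says that the largest atom of a sum of independent variables of this kind is at most $C(\sum_k\rho_k)^{-1/2}$. Thus, for any estimator and any $x>0$,
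$$\mathbb P\big[|\hat P_T-P_T|\le x\,\big|\,\mathcal G\big]\le C(2x+1)\Big(\sum_k\rho_k\Big)^{-1/2}.$$

The variable $\rho_k\in[0,1]$ depends only on the flow in the $k$th interval and on $Y$ at its endpoints. Its mean is $q(\tau)$. Given $\mathcal F_{2k}$, the density of $Y_{2k+1}$ is bounded below by an absolute constant $c$. So $\mathbb E[\rho_k\mid\mathcal F_{2k}]\ge cq(\tau)$, and
$$\mathbb E\big[e^{-\sum_k\rho_k}\big]\le\big(1-cq(\tau)/2\big)^{\lfloor T/2\rfloor}\to0.$$
Hence $\sum_k\rho_k\to\infty$ in probability, which proves the lemma. $\square$

Now assume H1. Given $P$, the flow is the sum of a Poisson process of rate $\mu h(0)$ and an independent one of rate at most $\mu J$. Its law on $[0,\tau]$ therefore dominates $e^{-\mu J\tau}$ times a probability measure that does not depend on $P$. The increments $x$ and $x-1$ lead to the same $Y_\tau$. Consequently,
$$q(\tau)\ge e^{-\mu J\tau}\int_0^1\min\big(p_\tau(x),p_\tau(x-1)\big)\,dx=2e^{-\mu J\tau}\,\mathbb P[1/2<W_\tau<1].$$
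Taking $\tau=(8\mu J)^{-1/2}$ gives $q(\tau)\ge\exp\big(-(1+o(1))\sqrt{\mu J/2}\big)$. Lemma 1 yields Theorem 1 (ii). $\square$

### 7.3 The flow in one block

In this section we assume H1′. For finite measures $\nu,\nu'$, write $\mathsf H_s(\nu,\nu')=\int(d\nu)^s(d\nu')^{1-s}$.

Fix a level $z$. Put $\omega_k=\pi k/L$, $A_k=1+a^2/\omega_k^2$ and $A'_k=1+b^2/\omega_k^2$. Euler's product for $S(x)=\sinh(x)/x$ gives
$$\mathcal H_{s,L}(z):=\prod_{k\ge1}\mathsf H_s\big(\mathcal N(0,A_k),\mathcal N(0,A'_k)\big)=\prod_{k\ge1}\left(\frac{A_k^{1-s}(A'_k)^{s}}{(1-s)A_k+sA'_k}\right)^{1/2}=\left(\frac{S(aL)^{1-s}S(bL)^s}{S(\gamma_sL)}\right)^{1/2}.$$
It follows that
$$\log\mathcal H_{s,L}(z)=-LV_s(z)+O(1), \tag{4}$$
uniformly for $L\ge1$, $s\in[0,1]$ and $z$ in a compact subset of $(z_*,z^*)$. The logarithm of the $k$th factor is $O(L^2/k^2)$, so (4) also holds for the product over $k\le L^2$.

Let $\mathbb E_y$ denote expectation when $P_0=y$. Consider the block $[0,L\delta^2]$, with $L$ fixed. Let $n\to\infty$, and let the starting point tend to a point $y$ in one of the two open arcs. The process $X_t=n(P_{\delta^2t}-P_0)$ is a standard Brownian motion. Given $X$, the flow in rescaled time is Poisson on $[0,L]$ with intensity
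$$n^2h(P_0)+nh'(y)X_t+o(n).$$
The functions $\sqrt{2/L}\cos(\omega_kt)$ are orthonormal and have zero integral, and $\phi'=h'/\sqrt h$. The central limit theorem for Poisson integrals and an integration by parts give, conditionally on $X$,
$$(\xi_k)_{k\le L^2}\ \overset{d}{\to}\ \Big(-\phi'(y)\frac{\zeta_k}{\omega_k}+G_k\Big)_{k\le L^2},\qquad \zeta_k=\sqrt{2/L}\int_0^L\sin(\omega_kt)\,dX_t. \tag{5}$$
Here the $G_k$ are independent standard normal variables, independent of $X$. The $\zeta_k$ are also independent standard normal variables.

**Lemma 2.** *Let $s\in(0,1)$, $a(z)\ne b(z)$ and $0<\theta<\theta_s(z)$. There exist $L$, a bounded continuous function $\psi$, and an open neighbourhood $U$ of $z$ such that, for large $n$, all $z'\in U$ and $\iota=\pm1$,*
$$\mathbb E_{g_+(z')}\Big[\exp\Big(-(1-s)\psi(\xi)+\iota n\theta\big(\phi(P_{L\delta^2})-z'\big)\Big)\Big]\le1,$$
$$\mathbb E_{g_-(z')}\Big[\exp\Big(s\psi(\xi)+\iota n\theta\big(\phi(P_{L\delta^2})-z'\big)\Big)\Big]\le1.$$

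*Proof.* Let $n\to\infty$ and $z'\to z$ along any sequence. The variable $n(\phi(P_{L\delta^2})-z')$ converges to $\phi'(y)X_L$, where $y=g_\pm(z)$, and it is bounded by $C|X_L|$. By (5) and dominated convergence, both expectations converge to their Gaussian counterparts. It suffices to choose $L$ and $\psi$ that make these limits strictly smaller than one.

First take for $\psi$ the log-likelihood ratio $\psi_0$ of $\bigotimes_{k\le L^2}\mathcal N(0,A_k)$ against $\bigotimes_{k\le L^2}\mathcal N(0,A'_k)$. On the rising arc, the weight $e^{-(1-s)\psi_0(\xi)}$ has total mass $e^{-LV_s+O(1)}$, by (4).

Under the normalized weighted measure, the pairs $(\zeta_k,\xi_k)$ remain independent centred Gaussian vectors. The conditional law of $\zeta_k$ given $\xi_k$ is unchanged, while $\xi_k$ now has variance $\tilde A_k=(s/A_k+(1-s)/A'_k)^{-1}$. Hence
$$\operatorname{Var}[\zeta_k]=\frac1{A_k}+\frac{(A_k-1)\tilde A_k}{A_k^2}\quad\text{for }k\le L^2,$$
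and $\operatorname{Var}[\zeta_k]=1$ for $k>L^2$. These variances are bounded by $1+1/s$. For fixed $k$, they tend to $1/(a^2m_s)$ as $L\to\infty$. Since
$$X_L=\sum_{k\text{ odd}}\frac{2\sqrt{2L}}{\pi k}\,\zeta_k\qquad\text{and}\qquad\sum_{k\text{ odd}}\frac8{\pi^2k^2}=1,$$
we get $\operatorname{Var}[aX_L]=L(1/m_s+o(1))$. The first Gaussian expectation is therefore
$$\exp\Big(L\Big(\frac{\theta^2}{2m_s}-V_s+o(1)\Big)\Big).$$
This is smaller than one for large $L$, because $\theta^2<2m_sV_s$.

Exchanging $(a,s)$ with $(b,1-s)$ preserves $m_s$ and $V_s$ and changes the sign of $\psi_0$. This gives the same conclusion on the falling arc. Finally, fix $L$ and let $\psi$ be $\psi_0$ truncated at a large level. The strict inequalities persist by dominated convergence. $\square$

### 7.4 Proof of Theorem 2 (i)

By assumption, there is $\varepsilon>0$ such that $T\le e^{(\kappa-2\varepsilon)n}$ for large $T$.

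*Tuning.* Let $s$ attain the maximum in (1). The set $\{a\ne b\}$ is open and has full measure, and $\theta_s$ is continuous. Apply Lemma 2 at each point $z$ of this set, with $\theta$ close to $\theta_s(z)$. Cover a large compact subset by finitely many small neighbourhoods $U$, then subdivide and shrink. This gives disjoint closed intervals $I_i\subset U_i$, with parameters $L_i,\psi_i,\theta^{(i)}$ from Lemma 2, such that
$$\sum_{i=1}^R\theta^{(i)}|I_i|\ge\kappa-\varepsilon. \tag{6}$$

*A good event.* Let $E$ be the event on which both of the following hold:

- $|\hat Z-\phi(P_t)|\le n^{-1/4}$ for every cell and every $t$ in its closure;
- $P$ never spends an uninterrupted time $n^2$ in an interval of length one.

Gaussian and Poisson tail bounds give
$$\mathbb P[E^c]\le CTn^2e^{-cn^{3/2}}+CTe^{-cn^2}\to0.$$
On $E$, consecutive values of $\hat Z$ differ by at most $2n^{-1/4}$. During a passage, $\phi(P)$ stays away from $z_*$ and $z^*$. So $P$ remains in a single translate of one arc, and the passage has at most $n^4$ cells.

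*All passages are correctly assigned.* The *configuration* of a passage consists of its direction $\iota$, equal to $1$ if it goes from low to high and $-1$ otherwise, together with the first cell and the number of blocks used for each $I_i$. On $E$, there are at most $CTn^{8R+2}$ possible configurations. In each of them the blocks are disjoint.

Fix a deterministic configuration. Let $\mathcal M$ be the product, over all its blocks, of
$$\mathbb I_{\{P_t\in g_+(U_i)+\mathbb Z\}}\exp\Big(-(1-s)\psi_i(\xi)+\iota n\theta^{(i)}\big(\phi(P_{t'})-\phi(P_t)\big)\Big),$$
where $[t,t']$ is the block and $i$ is its index. Lemma 2 and the Markov property give $\mathbb E[\mathcal M]\le1$.

Suppose that $E$ holds and that a passage on the rising arc has this configuration. For large $n$, all the indicators equal one. The increments of $\iota\phi(P)$ over the blocks of index $i$ telescope to at least $|I_i|-Cn^{-1/4}$. If moreover $\Psi<0$, then (6) gives
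$$\mathcal M\ge\exp\big(n(\kappa-\varepsilon-Cn^{-1/4})\big).$$
The second inequality of Lemma 2 treats passages on the falling arc with $\Psi\ge0$ in the same way. By Markov's inequality, the probability that $E$ holds and some passage is wrongly assigned is at most
$$CTn^{8R+2}\exp\big(-n(\kappa-\varepsilon-Cn^{-1/4})\big)\to0.$$

*Endpoints.* The variable $Y_T$ is uniform, and $P$ moves by $o_{\mathbb P}(1)$ during the last $\lceil n\rceil$ cells. By (5), the conditional mean of $\min(1,\xi_1^2)$ in a cell starting from $y$ tends to $\chi(|\phi'(y)|)$. This convergence is uniform on compact subsets of the open arcs. The law of large numbers for bounded martingale differences then shows that the average defining $\hat Y_T$ equals $\chi(|\phi'(Y_T)|)+o_{\mathbb P}(1)$.

The function $\chi$ is strictly increasing on $[0,\infty)$, and $a\ne b$ at the level $\phi(Y_T)$ almost surely. Hence $\hat Y_T-Y_T\to0$ in probability. The same argument applies to $\hat Y_0$.

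*Reconstruction.* On $E$, no interval $[t_k,t_{k+1}]$ contains both a low cell and a high cell, since it would then contain a further passage. So $Y$ avoids $w_k$ on this interval, and (2) holds.

When all passages are correctly assigned, the estimates at $t_1,\dots,t_{K-1}$ are uniformly within $o(1)$ of $Y_{t_k}$. They take at most four values, none equal to $0$, $y_*$ or $\{y^*\}$. The corresponding indicators in (2) are therefore estimated exactly. The indicators at times $0$ and $T$ are correct with probability tending to one. Thus $\hat P_T-P_T\to0$ in probability. $\square$

### 7.5 Pairs of paths and proof of Proposition 1

In this section $h$ is positive and Lipschitz, $y_*\in[0,1)$ is a global minimum of $h$, and $y^*\in(y_*,y_*+1)$ is a global maximum. We keep the notation $\phi=2\sqrt h$, $n=\mu^{1/4}$ and $\delta=1/n$. Write $\|\nu\wedge\nu'\|$ for the total mass of the minimum of two measures.

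For Poisson laws $\Pi_1,\Pi_2$ with intensities $\mu\phi_1^2/4$ and $\mu\phi_2^2/4$, the standard Hellinger bounds read
$$\|\Pi_1\wedge\Pi_2\|\ge\tfrac12e^{-\mathcal D},\qquad d_{TV}(\Pi_1,\Pi_2)\le\sqrt{\mathcal D},\qquad\text{where }\ \mathcal D=\frac\mu4\int(\phi_1-\phi_2)^2dt. \tag{7}$$

Take times $0=\tau_0<\dots<\tau_m=\tau$ and injective $\mathcal C^1$ maps $y_j^\pm:[0,1]\to\mathbb R$, called *nodes*, such that
$$y_0^+(u)=y_0^-(u)=y_*+\delta u,\qquad y_m^+(u)=y_m^-(u)+1=y^*+\delta u.$$
Fix $u=(u_0,\dots,u_m)\in[0,1]^{m+1}$. Let $Q_j^\pm$ be the law of the flow on $[\tau_{j-1},\tau_j]$ when $P$ is a Brownian bridge from $y_{j-1}^\pm(u_{j-1})$ to $y_j^\pm(u_j)$. Put
$$\nu_j^\pm=|\dot y_j^\pm(u_j)|\;p_{\tau_j-\tau_{j-1}}\big(y_j^\pm(u_j)-y_{j-1}^\pm(u_{j-1})\big)\;Q_j^\pm .$$
Then
$$q(\tau)\ge\delta\,\inf_u\Big\|\bigotimes_j\nu_j^+\wedge\bigotimes_j\nu_j^-\Big\|. \tag{8}$$
To see this, take $P_0$ uniform on $[y_*,y_*+1)$, which does not affect $q$. The two events $\{P_{\tau_j}\in y_j^\pm([0,1])\text{ for all }j\}$ are disjoint. On them, the joint measure of $u$ and the flow is $\delta\,du\bigotimes_j\nu_j^\pm$. A given $u$ produces the same $(Y_0,Y_\tau)$ on both events, with increments that differ by one. Any guess is therefore wrong in at least one of the two cases, which proves (8).

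Call step $j$ *simple* if it lasts $\delta^2$ and its nodes have the form $y_i^\pm(u)=\bar y_i^\pm+\delta u$ for $i=j-1,j$, where
$$\phi(\bar y_i^+)=\phi(\bar y_i^-),\qquad|\bar y_j^\pm-\bar y_{j-1}^\pm|\le\delta.$$
For a simple step, the scalar factors in $\nu_j^\pm$ are at least $e^{-2}/\sqrt{2\pi}$. Build both price bridges from the same standard bridge $B$. The two values of $\phi(P)$ then differ by at most $C\delta(1+\|B\|_\infty)$. Since $\mu\delta^4=1$, averaging (7) over $B$ gives
$$\|\nu_j^+\wedge\nu_j^-\|\ge c_0, \tag{9}$$
where $c_0\in(0,1)$ depends only on the Lipschitz constant of $\phi$. We shall also use the inequality
$$\|(\nu_1\otimes\nu_2)\wedge(\nu_1'\otimes\nu_2')\|\ge\|\nu_1\wedge\nu_1'\|\,\|\nu_2\wedge\nu_2'\|. \tag{10}$$

*Proof of Proposition 1.* We use the mountain-climbing theorem [13]. It states that if $f_1,f_2:[0,1]\to[0,1]$ are continuous, piecewise strictly monotone and fix $0$ and $1$, then a path in $\{(x,x'):f_1(x)=f_2(x')\}$ joins $(0,0)$ to $(1,1)$.

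After rescaling, this gives a path from $(y_*,y_*)$ to $(y^*,y^*-1)$ in the set
$$\{(y,y')\in[y_*,y^*]\times[y^*-1,y_*]:\ \phi(y)=\phi(y')\}.$$
This set is a finite union of compact arcs, possibly points, along which both coordinates are monotone. So the path can be chosen with finite length. Cut it into $O(n)$ simple steps. Then $\tau=O(\delta)$, and (8)–(10) give $q(\tau)\ge e^{-Cn}$. Lemma 1 completes the proof. $\square$

### 7.6 Proof of Theorem 2 (ii)

We use the following form of the tilting argument.

**Lemma 3.** *Let $\nu,\nu'$ be equivalent finite measures, and let $\Lambda(s)=\log\mathsf H_s(\nu,\nu')$. For $0<s-\beta<s+\beta<1$, put*
$$x=\beta^{-1}\Big(\max_\pm\big[\Lambda(s\pm\beta)-\Lambda(s)\big]+\log4\Big).$$
*Then $\|\nu\wedge\nu'\|\ge\frac12e^{\Lambda(s)-x}$.*

*Proof.* Let $X=\log(d\nu/d\nu')$, and let $Q$ be the probability measure $e^{sX-\Lambda(s)}\nu'$. Markov's inequality gives $Q[\pm X>x]\le1/4$. Therefore
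$$\|\nu\wedge\nu'\|=e^{\Lambda(s)}\int\min\big(e^{(1-s)X},e^{-sX}\big)\,dQ\ge\tfrac12e^{\Lambda(s)-x}.\qquad\square$$

*Choice of the speed.* The function $d=g_+-g_-$ increases continuously from $0$ to $1$ on $[z_*,z^*]$. Given $\varepsilon>0$, choose $z_*<\underline z<\bar z<z^*$ with $d(\underline z)+1-d(\bar z)\le\varepsilon$. For $\eta>0$, set
$$\kappa_\eta(s)=\int_{\underline z}^{\bar z}\sqrt{2m_s(V_s+\eta)}\,dz.$$
This is a smooth function of $s$, of order $\sqrt\eta$ at $s=0$ and $s=1$. For small $\eta$, it therefore attains its maximum at some $s_0\in(0,1)$. Define
$$v(z)=\sqrt{\frac{m_{s_0}(z)}{2(V_{s_0}(z)+\eta)}},\qquad F(s)=\int_{\underline z}^{\bar z}\Big(\frac{m_s}{2v}+V_s\,v\Big)dz.$$
Direct calculation gives
$$F(s_0)\le\kappa_\eta(s_0)\le\kappa+C_1\sqrt\eta,\qquad F'(s_0)=\kappa_\eta'(s_0)=0, \tag{11}$$
where $C_1$ depends only on $h,\underline z,\bar z$.

*Choice of the nodes.* Fix $L\ge2$. We choose levels $z_*=z_0<\dots<z_m=z^*$ of two kinds.

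The *middle* levels start at $\underline z$, follow the rule $z_j=z_{j-1}+\delta L/v(z_{j-1})$, and stop at the first level that is at least $\bar z$. At these levels, put $y_j^\pm(u)=g_\pm(z_j+\delta u)$. A step between two middle levels lasts $L\delta^2$.

The other levels are chosen so that $d$ increases by at most $\delta$ at each remaining step. At these levels, put $y_j^\pm(u)=g_\pm(z_j)+\delta u$. The remaining steps last $\delta^2$, and we can arrange that there are at most $\varepsilon n+2$ of them.

The total duration $\tau$ is $O(\delta)$. All the remaining steps are simple, except the two that touch a middle level. At those two, the nodes are still within $O(\delta)$ of $g_\pm(z_j)$, and $|\dot y_j^\pm|\ge c\delta$. So (9) holds for them with another constant, independent of $n$.

**Lemma 4.** *For fixed $L$ and $s\in(0,1)$, we have $\mathsf H_s(Q_j^+,Q_j^-)-\mathcal H_{s,L}(z_{j-1})\to0$ as $n\to\infty$, uniformly in $u$ and over the middle steps.*

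*Proof.* By compactness, it suffices to consider a sequence of steps with $z_{j-1}\to z$. Rescale time to $[0,L]$. Let $\phi^0$ be the linear interpolation between the levels $z_{j-1}+\delta u_{j-1}$ and $z_j+\delta u_j$. Each price bridge is the linear interpolation of its nodes plus $\delta B$, where $B$ is a standard bridge on $[0,L]$.

For a fixed continuous path $B$, the $\mathcal C^1$ property gives
$$n\big(\phi(P)-\phi^0\big)\to f\quad\text{uniformly on }[0,L],$$
where $f=a(z)B$ on the rising arc and $f=-b(z)B$ on the falling arc. Take as reference the Poisson law with intensity $(n\phi^0/2)^2$ in rescaled time. Expanding the logarithm, the log-likelihood ratio associated with $B$ is
$$\int_0^Lf\,dM_n-\frac12\int_0^Lf^2\,dt+o_{\mathbb P}(1),\qquad dM_n=\frac{dN-(n\phi^0/2)^2dt}{n\phi^0/2}.$$
Integrals of finitely many continuous functions against $M_n$ converge jointly in law to the corresponding Wiener integrals.

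Suppose first that $B$ takes finitely many values. The two mixture likelihood ratios then converge jointly in law to those for the observation $f\,dt+d\tilde W$, where $\tilde W$ is an independent Brownian motion. The likelihood ratios and their limits have mean one, so they are uniformly integrable. Hence $\mathsf H_s$ converges.

In general, approximate $B$ by a continuous process $\tilde B$ taking finitely many values. By (7), this changes $Q_j^\pm$ by at most $C\,\mathbb E\|B-\tilde B\|_{L^2}$ in total variation, uniformly in $n$. The same bound holds in the Gaussian limit. By Hölder's inequality, $\mathsf H_s$ is uniformly continuous for the total variation distance on probability measures. So the convergence extends to $B$.

In the limit, the coefficients of the observation in the basis $\sqrt{2/L}\sin(\omega_kt)$ are independent centred Gaussian variables. Their variances are $A_k$ on the rising arc and $A'_k$ on the falling arc. The limit is therefore $\mathcal H_{s,L}(z)$. $\square$

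*End of the proof.* In a middle step, the increment of the node on the rising arc is
$$\delta\big(L/v+u_j-u_{j-1}\big)\big(1/a+o(1)\big),$$
with $a$ and $v$ evaluated at $z_{j-1}$. For large $n$, the logarithm of the scalar factor in $\nu_j^+$ is thus $-L/(2a^2v^2)+O(\log L)$. For $\nu_j^-$, replace $a$ by $b$. Combining this with Lemma 4 and (4), we get
$$\log\mathsf H_s(\nu_j^+,\nu_j^-)=-L\Big(\frac{m_s}{2v^2}+V_s\Big)(z_{j-1})+O(\log L).$$
The implied constant depends on $h,\underline z,\bar z,\eta$, but not on $L$, $s$ or $u$.

There are $O(n/L)$ middle steps, and $L=nv(z_{j-1})(z_j-z_{j-1})$. Let $\nu^\pm$ be the products of the $\nu_j^\pm$ over the middle steps. These two measures are equivalent because $h>0$. Summing gives, for each fixed $s\in(0,1)$ and large $n$, uniformly in $u$,
$$\log\mathsf H_s(\nu^+,\nu^-)=-nF(s)+O\Big(\frac{n\log L}{L}\Big).$$

Apply Lemma 3 at $s_0$, with $\beta$ small. By (11), $F(s_0\pm\beta)-F(s_0)=O(\beta^2)$. Using (8)–(10) to include the remaining steps, we obtain
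$$\liminf_{n\to\infty}\frac1n\log q(\tau)\ge-\kappa-\varepsilon\log(1/c_0)-C_1\sqrt\eta-C_2\beta-C_2\frac{\log L}{L\beta},$$
where $C_2$ does not depend on $\beta$ or $L$.

Choose $\varepsilon$, $\eta$, $\beta$ and $L$, in this order. For any $\varepsilon'>0$, this gives $\tau=O(\delta)$ such that $q(\tau)\ge e^{-(\kappa+\varepsilon')n}$ for large $n$. If $\mu_T=c(\log T)^4$ with $c<\kappa^{-4}$, then $Tq(\tau)\to\infty$ for $\varepsilon'$ small enough. By Lemma 1, the price is lost. $\square$
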